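\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumerate}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofstart}{\noindent\textbf{\textit{Proof: }}}

\title{Near-best anisotropic approximation by piecewise polynomials on rectangles in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a bivariate function by piecewise polynomials on partitions into axis-parallel rectangles of arbitrary sizes, shapes and positions. A deterministic algorithm is given that, for every function, every $\L_q$-norm and every $D$, builds a partition into $O(D)$ rectangles whose error is within a constant factor of that of the best partition into $D$ rectangles. When coordinates have $J$ binary digits, its cost is $D$ times a polynomial in $J$. The near-best property that Binev and DeVore obtained for isotropic refinement thus extends to anisotropic partitions of the square, with logarithmic factors in the cost only. Consequences are drawn for dyadic partitions and for density estimation.
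\end{abstract}

\tableofcontents

\section{Introduction}

A function whose regularity changes with the location and with the direction calls for cells whose sizes and shapes both vary. For partitions into dyadic rectangles, Akakpo~\cite{Akakpo} shows that this freedom yields the optimal rates over anisotropic and inhomogeneous Besov classes. Two ways of finding the partition appear in that article. The first is a refinement algorithm of the type studied by DeVore and Yu~\cite{DeVoreYu}. Its cost is proportional to the number of cells it creates, but the anisotropy has to be supplied in advance, and the result is only optimal in the worst case over a class. The second is the dynamic programming algorithm of Donoho~\cite{Donoho} (see also Blanchard, Sch\"afer, Rozenholc and M\"uller~\cite{BSRM}). It needs no prior knowledge and minimizes a penalized error exactly, but for a general function it visits all the dyadic rectangles down to the finest scale, however small the final partition may be. One would like to have the advantages of both. Whether a fast algorithm can construct optimally adapted partitions for a given function is one of the three questions that open the survey of Cohen and Mirebeau~\cite{CohenMirebeau}, whose first anisotropic model is the collection of all partitions of the square into axis-parallel rectangles.

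Let us be more precise. Denote by $\Er(s,m)$ the error of best approximation of $s$ by piecewise polynomials on the partition $m$. An algorithm is called near-best for a collection $\mathcal M$ of partitions if, for all $s$ and $D$, it returns a partition $\hat m$ such that
\begin{equation}
|\hat m|\leq C_1D\qquad\text{and}\qquad \Er(s,\hat m)\leq C_2\min_{m\in\mathcal M,\ |m|\leq D}\Er(s,m).
\label{eq:nearbest}
\end{equation}
When each cell has only one way of being subdivided, as for dyadic cubes, Binev and DeVore~\cite{BinevDeVore} achieve~\eqref{eq:nearbest} with $O(D)$ evaluations of local errors. Their result has since been extended to variable degrees~\cite{Binev} and to conforming meshes~\cite{BFV}, always within a fixed master tree. For anisotropic cells, the estimates in~\cite{CohenMirebeau} are asymptotic and assume some smoothness. Guarantees for an arbitrary function are found in the literature on multidimensional histograms and regression trees, where the rectangles are drawn on a $2^J\times 2^J$ grid. In the plane, any such partition can be refined into a hierarchical one with at most twice as many cells~\cite{BDM}, so dynamic programming gives constant factors. Its cost is at least the size $4^J$ of the grid~\cite{MPS}, and is of order $2^{5J}$ for the optimal regression tree of Chatterjee and Goswami~\cite{CG}. For piecewise constants in $\L_2$, Muthukrishnan and Strauss~\cite{MS} use tensor product wavelets to obtain a cost polynomial in $D$ and $J$. The algorithms of~\cite{DLS,DLV} run in time nearly linear in the number of data points, but multiply the number of cells by a power of the logarithm. Such a loss cannot be avoided with dyadic rectangles: the indicator of $[0,2^{-J}]\times[0,1]$ is represented exactly on two rectangles, but needs $J+1$ dyadic ones.

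We prove here that, in the plane, \eqref{eq:nearbest} can be achieved for the collection of \emph{all} partitions into grid rectangles with $O(DJ^8)$ operations. The result holds for every function, every degree and every $1\leq q\leq\infty$, and the algorithm sees $s$ only through local errors. To our knowledge, no near-best algorithm with a cost of the form $D\,J^{O(1)}$ was known for rectangles, even for piecewise constants in $\L_2$. We do not search among trees. We first compute a fractional partition, that is, a weighted family of rectangles with small errors that covers each point with total weight close to $1$. The main step is then a geometric rounding result, Proposition~\ref{rounding}. It turns any fractional partition of total weight $W$ into a true partition with $O(W)$ cells, such that each row and each column of each cell lies in rectangles of total weight at least $1/4$. A cell need not lie in any of the given rectangles. This is harmless, because a function that is close to a polynomial along the rows and along the columns of a rectangle is close to a polynomial on that rectangle. Several tools are borrowed. The fractional partition is obtained by multiplicative weights~\cite{Young,AHK}, whose use for geometric covering goes back to Clarkson~\cite{Clarkson} and Br\"onnimann and Goodrich~\cite{BG}, and the weights are kept implicit as in~\cite{CHQ}. The reduction to anchored rectangles is used by Aronov, Ezra and Sharir~\cite{AES}, and our count of splits and merges resembles the amortized analysis of B-trees~\cite{HM}.

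The algorithm and the main results are presented in Section~\ref{sec:approx}. Section~\ref{sec:appli} applies them to smoothness classes and to density estimation. Sections~\ref{sec:proofprop}, \ref{sec:proofmain} and~\ref{sec:proofdyadic} contain the proofs of the results of Section~\ref{sec:approx}.

\section{Near-best approximation by piecewise polynomials on rectangles}\label{sec:approx}

\subsection{Notation}

We fix an integer $J\geq1$, degrees $\bb r=(r_1,r_2)$, an exponent $1\leq q\leq\infty$ and a function $s\in\L_q([0,1]^2)$. The unit square is divided into squares of side $2^{-J}$, called pixels and indexed by $\Omega=\{1,\ldots,2^J\}^2$. A \emph{grid rectangle} is a product $K=A\times B\subset\Omega$ of two intervals of integers, which we identify with the union of its pixels. Its rows are the sets $A\times\{y\}$, $y\in B$, and its columns are the sets $\{x\}\times B$, $x\in A$. For a function $\varphi$ on $\Omega$, we write $\varphi(K)$ for the sum of its values over $K$.

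Let $\mathscr P_{\bb r}$ be the space of polynomials of degree at most $r_l$ in the $l$-th variable. The local error on a rectangle $K$ is
$$\Er(s,K)=\min_{P\in\mathscr P_{\bb r}}\|(s-P)\one_K\|_q.$$
For a partition $m$ into rectangles, $\Er(s,m)$ is the $\ell_q$-norm of $(\Er(s,K))_{K\in m}$, which is the distance from $s$ to the piecewise polynomials on $m$. The local error increases with $K$. For $q<\infty$, it also satisfies
\begin{equation}
\sum_i\Er^q(s,K_i)\leq\Er^q(s,K)\quad\text{for disjoint rectangles }K_i\subset K.
\label{eq:superadd}
\end{equation}
Our benchmark is
$$E_{D,J}(s)=\min\{\Er(s,m):\ m\text{ is a partition of $\Omega$ into at most $D$ grid rectangles}\}.$$
We always assume $1\leq D\leq4^J$. Since a pixel cannot be subdivided, we set $\varepsilon(K)=\Er(s,K)$ if $K$ has at least two pixels, and $\varepsilon(K)=0$ otherwise. The function $\varepsilon$ also increases with $K$.

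A \emph{fractional partition} is a finite list $(R_i,w_i)$ of nonempty grid rectangles with positive weights such that
\begin{equation}
\frac{15}{16}\leq\sum_iw_i\one_{R_i}\leq\frac{17}{16}\quad\text{on }\Omega.
\label{eq:fractional}
\end{equation}
Its total weight is $W=\sum_iw_i$. For $S\subset\Omega$, we denote by $w[S]$ the sum of the weights of the rectangles $R_i$ that contain $S$. A partition $m$ into grid rectangles is \emph{subordinate} to $(R_i,w_i)$ if $w[S]\geq1/4$ whenever $S$ is a row or a column of a cell of $m$.

We count separately the evaluations of local errors and the other operations, namely arithmetic operations, comparisons and memory accesses, each at unit cost. The notation $C(\theta)$ refers to a constant that depends only on $\theta$ and may change between occurrences. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\subsection{Approximation algorithm}\label{sec:algo}

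The algorithm takes $D$ and $J$ as inputs and has two stages.

\paragraph{First stage: building a fractional partition.}
A dyadic interval other than $\{1,\ldots,2^J\}$ is one half of its parent. Its \emph{anchor} is its element adjacent to the other half. A \emph{frame} is a product $F=A\times B$ of two such intervals, and its anchor is the pair of their anchors. Each pixel lies in exactly $J^2$ frames. Set
$$N=8D,\qquad\gamma=1/64,\qquad\eta=\log(1+\gamma/J^2),\qquad T=6J^3/\gamma^2,$$
and let $Z_0=0$ on $\Omega$. For $t=1,\ldots,T$, we proceed as follows.
\begin{enumerate}[(a)]
\item Let $\Phi_{t-1}=\sum_{p\in\Omega}\cosh(\eta Z_{t-1}(p))$, and define on $\Omega$
$$\mu=\frac{\cosh(\eta Z_{t-1})}{\Phi_{t-1}},\qquad\varphi=\frac{\sinh(\eta Z_{t-1})}{\Phi_{t-1}}+\gamma\mu.$$
\item For each frame $F=A\times B$, let
$$\delta_F=\frac\gamma8\left(\frac1N+\frac{\mu(F)}{J^2}\right).$$
For each integer $1\leq i\leq\mu(F)/\delta_F$, let $A_i$ be the shortest subinterval of $A$ that contains the anchor of $A$ and satisfies $\mu(A_i\times B)\geq i\delta_F$. Define $B_j$ symmetrically. The \emph{candidates} of $F$ are the rectangles $A_i\times B_j$. Evaluate $\varepsilon$ on all the candidates.
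\item A \emph{selection} is a list of at most $N$ candidates, taken from distinct frames. Among the selections $\mathcal L$ such that
\begin{equation}
\sum_{R\in\mathcal L}\varphi(R)\leq\varphi(\Omega)+\gamma,
\label{eq:select}
\end{equation}
let $\mathcal L_t$ be one that minimizes $\max_{R\in\mathcal L}\varepsilon(R)$, where $\max\emptyset=0$.
\item Set $Z_t=Z_{t-1}+\sum_{R\in\mathcal L_t}\one_R-1$.
\end{enumerate}
The output is the concatenation of $\mathcal L_1,\ldots,\mathcal L_T$, each rectangle having weight $1/T$. The function $Z_t$ records how much each pixel has been overcovered so far, and~\eqref{eq:select} steers the next selection towards the pixels where it is negative. The functions $Z_t$, $\mu$ and $\varphi$ are never stored as arrays.

\begin{prop}\label{fractional}
The first stage is well defined and returns a fractional partition with $O(DJ^3)$ rectangles and total weight at most $8D$. If $\Omega$ has a partition into at most $2D$ grid rectangles $K$ with $\varepsilon(K)\leq\tau$, then all the returned rectangles $R$ satisfy $\varepsilon(R)\leq\tau$. This stage can be carried out with $O(DJ^7)$ evaluations and $O(DJ^8)$ operations.
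\end{prop}

\paragraph{Second stage: rounding.}
This stage takes a fractional partition $(R_i,w_i)$ and does not use $s$. We sweep the rows upwards and maintain a partition $\mathcal I$ of $\{1,\ldots,2^J\}$ into intervals, initially trivial. We also maintain weighted marks placed at half-integers, initially none. The \emph{load} $\kappa(I)$ of an interval $I$ is the weight of the marks inside $I$, that is, between two of its elements. We denote by $I^+$ the right neighbour of $I$ in $\mathcal I$, with $I^+=\emptyset$ for the last interval. Row $y$ is processed in three steps.
\begin{enumerate}[1.]
\item For each $R_i=\{a,\ldots,b\}\times B$ whose bottom row is $y$, put a mark of weight $w_i$ at $a-1/2$ and another at $b+1/2$.
\item While some $I\in\mathcal I$ has $\kappa(I)>1/8$, split it at a weighted median of the marks inside it, so that both parts have load at most $\kappa(I)/2$.
\item While some $I\in\mathcal I$ has $I^+\neq\emptyset$ and $w[(I\cup I^+)\times\{y\}]\geq1/2$, merge $I$ with $I^+$ and erase the marks inside $I\cup I^+$.
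\end{enumerate}
Each pair of neighbours $(I,I^+)$, including the last one $(I,\emptyset)$, lives from its creation until a split or a merge changes one of its members. If it is alive at the end of the processing of rows $y_0,\ldots,y_1$ and of no others, we call $I\times\{y_0,\ldots,y_1\}$ its \emph{block}. The blocks form a partition of $\Omega$.

Each block is finally cut horizontally. We say that $R_i=A\times B$ is \emph{close} to the pair $(I,I^+)$ if $A$ meets $I$, and either $I^+=\emptyset$ or $A\not\supset I\cup I^+$. Going up through the block, we add to a counter the weights of the close rectangles whose top row is the current row. As soon as the counter exceeds $3/16$, we cut the block just above that row and reset the counter to $0$. The resulting cells form the output $\hat m$.

\begin{prop}\label{rounding}
For any fractional partition with $M$ rectangles and total weight $W$, the second stage returns a subordinate partition with at most $1+176W$ cells. It can be carried out with $O(M(J^2+\log M))$ operations.
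\end{prop}

\subsection{Performance of the algorithm}

Here is our main result.

\begin{theo}\label{main}
For all $1\leq q\leq\infty$, $s\in\L_q([0,1]^2)$, $J\geq1$ and $1\leq D\leq4^J$, the algorithm returns a partition $\hat m$ into grid rectangles such that
$$|\hat m|\leq1409\,D\qquad\text{and}\qquad\Er(s,\hat m)\leq C(\bb r)\,E_{D,J}(s).$$
It uses $O(DJ^7)$ evaluations of local errors and $O(DJ^8)$ operations. For $q=2$, one can take $C(\bb r)=17$ whatever the degrees.
\end{theo}

\noindent
\textbf{\textit{Remark:}} Exact local errors are not needed. Suppose that step (c) uses values lying between $\varepsilon(R)/c$ and $\varepsilon(R)$. The proof of Proposition~\ref{fractional} then gives $\varepsilon(R)\leq c\tau$, and Theorem~\ref{main} holds with $cC(\bb r)$ in place of $C(\bb r)$.

\medskip
Since $J$ enters the cost only polynomially, the grid can be taken so fine that it no longer matters. Let $E_D(s)$ be the infimum of $\Er(s,m)$ over all partitions of the square into at most $D$ axis-parallel rectangles with real coordinates.

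\begin{corol}\label{nogrid}
Let $q<\infty$, $a>0$, $D\geq2$ and $J=\lceil(1+aq)\log_2D\rceil$. For every bounded $s$,
$$\Er(s,\hat m)\leq C(\bb r)\left(E_D(s)+D^{-a}\|s\|_\infty\right),$$
and the cost is at most $C(a,q)D\log^8D$.
\end{corol}

Proposition~\ref{rounding} also gives a dual description of the best trade-off between error and size.

\begin{corol}\label{duality}
Let $q<\infty$ and $\lambda>0$. Let $V^\star$ be the maximum of $\varphi(\Omega)$ over the functions $\varphi:\Omega\to\mathbb R$ such that $\varphi(K)\leq\lambda+\Er^q(s,K)$ for all grid rectangles $K$. Then
$$V^\star\leq\min_m\left\{\Er^q(s,m)+\lambda|m|\right\}\leq C(\bb r,q)V^\star,$$
where $m$ ranges over all partitions into grid rectangles.
\end{corol}

Some applications require a dyadic partition as output. Theorem~\ref{main} serves as a first step towards minimizing the criterion of~\cite{Donoho}, up to a constant, at a cost governed by the size of the solution.

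\begin{theo}\label{dyadic}
Let $q<\infty$ and $\lambda>0$, and let $V$ be the minimum of $|m|+\Er^q(s,m)/\lambda$ over the partitions into dyadic grid rectangles. Without knowing $V$, one can compute a partition into dyadic grid rectangles for which this criterion is at most $C(\bb r,q)V$, using at most $C(\bb r,q)VJ^8$ evaluations and operations.
\end{theo}

\noindent
\textbf{\textit{Remark:}} The constants and the powers of $J$ are large, and we have not tried to optimize them. The proofs use the dimension two in an essential way. We do not know whether Theorem~\ref{main} holds in higher dimension, or with degrees that vary from cell to cell.

\section{Application to smoothness classes and density estimation}\label{sec:appli}

\subsection{Approximation rate over anisotropic classes}

By Theorem~\ref{main}, any rate known to be attained by some partition into grid rectangles is attained by the algorithm. Consider for instance the classes $\mathcal S(\bb r,\bb\sigma,p,p',R)$ of~\cite{Akakpo}, which contain anisotropic Besov balls. Let $\bb\sigma\in(0,r_1+1)\times(0,r_2+1)$ have harmonic mean $H$, let $0<p<\infty$ satisfy $H/2>(1/p-1/q)_+$, and let $p'=p$ if $1<p<q$ and $p'=\infty$ otherwise. Theorem 2 in~\cite{Akakpo} provides positive constants $a$, $C$ and $D_0$, depending only on $\bb r,\bb\sigma,p,q$, such that
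$$E_{D,J}(s)\leq CR\left(2^{-aJ}+D^{-H/2}\right)$$
for all $s$ in the class, all $J$ and all $D\geq D_0$. With $J=\lceil\log_2^2(2D)\rceil$, our algorithm therefore reaches the rate $RD^{-H/2}$ over all these classes at once, at a cost nearly linear in $D$. It uses none of the parameters $\bb\sigma$, $p$ and $R$.

\subsection{Density estimators with few cells}

Let $q=2$, and suppose that we observe $n$ independent variables with a bounded density $s$ on $[0,1]^2$. Let $J\geq1$ satisfy $4^J\leq n/\log(n(r_1+1)(r_2+1))$. Proposition 5 in~\cite{Akakpo} gives an estimator $\tilde s$, which belongs to $\mathscr P_{\bb r}$ on each pixel, such that
\begin{equation}
\mathbb E\|s-\tilde s\|_2^2\leq C(\bb r)\min_m\left\{\Er^2(s,m)+\|s\|_\infty^2\frac{|m|}n\right\},
\label{eq:pilot}
\end{equation}
where $m$ ranges over the partitions into dyadic grid rectangles. This estimator may use many more cells than a description of $s$ by arbitrary rectangles would. Let us apply our algorithm to $\tilde s$, and let $\bar s$ be the orthogonal projection of $\tilde s$ on the piecewise polynomials on $\hat m$.

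\begin{corol}\label{density}
The estimator $\bar s$ has at most $1409D$ cells and satisfies
$$\mathbb E\|s-\bar s\|_2^2\leq C(\bb r)\left(E_{D,J}^2(s)+\|s\|_\infty^2\frac{D\log^2n}n\right).$$
It is computed from $\tilde s$ with at most $C(\bb r)(n+D\log^8n)$ operations.
\end{corol}

\proofstart Theorem~\ref{main} gives $\|\tilde s-\bar s\|_2\leq17E_{D,J}(\tilde s)$, hence
$$\|s-\bar s\|_2\leq17E_{D,J}(s)+18\|s-\tilde s\|_2.$$
A grid rectangle is a disjoint union of at most $4J^2$ dyadic ones, so the risk bound follows from~\eqref{eq:pilot}. The error $\Er^2(\tilde s,K)$ and the projection on $K$ are explicit functions of the integrals over $K$ of $\tilde s^2$ and of $x^iy^j\tilde s$, $i\leq r_1$, $j\leq r_2$. Tables of cumulative sums over the $4^J\leq n$ pixels give each of these integrals in constant time. $\blacksquare$

\section{Proofs of the results on fractional partitions}\label{sec:proofprop}

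\subsection{Proof of Proposition~\ref{fractional}}

\paragraph{Existence of a good selection.}
Consider a partition into at most $2D$ grid rectangles with $\varepsilon\leq\tau$. One always exists for $\tau=\varepsilon(\Omega)$. An interval with at least two elements meets both halves of the smallest dyadic interval containing it, so it contains the anchors of both halves. An interval with one element is dyadic and is its own anchor. Each cell therefore splits into at most four rectangles, each contained in a frame and containing the anchor of that frame. We obtain a partition $\mathcal K$ with $|\mathcal K|\leq N$ on which $\varepsilon\leq\tau$. Its members are disjoint, so their frames are distinct.

Fix a round. For $K=A'\times B'\in\mathcal K$, with frame $F=A\times B$, set
$$i=\lfloor\mu(A'\times B)/\delta_F\rfloor,\qquad j=\lfloor\mu(A\times B')/\delta_F\rfloor,\qquad K^-=A_i\times B_j,$$
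where $A_0=B_0=\emptyset$. Then $A_i\subset A'$ and $\mu((A'\setminus A_i)\times B)\leq\delta_F$, and likewise in the other direction. Thus $K^-$ is either empty or a candidate of $F$, it satisfies $\varepsilon(K^-)\leq\tau$, and $\mu(K\setminus K^-)\leq2\delta_F$. We have $|\varphi|\leq2\mu$, and the sum of $\mu(F)$ over all frames is $J^2$. Hence
$$\sum_{K\in\mathcal K}\varphi(K^-)\leq\varphi(\Omega)+4\cdot\frac\gamma8\,(1+1)=\varphi(\Omega)+\gamma.$$
The nonempty $K^-$ form a selection satisfying~\eqref{eq:select}. So $\mathcal L_t$ exists, and $\varepsilon\leq\tau$ on $\mathcal L_t$.

\paragraph{The output is a fractional partition.}
Let $\ell=\sum_{R\in\mathcal L_t}\one_R$. Since the frames are distinct, $0\leq\ell\leq J^2$, and so $(\ell-1)^2\leq J^2\ell+1$. Note also that $\gamma/(2J^2)\leq\eta\leq\gamma/J^2$. For $|b|\leq1$ we have $e^b\leq1+b+b^2$, and therefore
$$\cosh(a+b)\leq(1+b^2)\cosh a+b\sinh a.$$
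We apply this with $a=\eta Z_{t-1}$ and $b=\eta(\ell-1)$, and sum over $\Omega$:
\begin{align*}
\frac{\Phi_t}{\Phi_{t-1}}&\leq1+\eta\sum_\Omega(\ell-1)(\varphi-\gamma\mu)+\eta\gamma\sum_\Omega(\ell+1)\mu\\
&=1+\eta\sum_\Omega(\ell-1)\varphi+2\eta\gamma\ \leq\ 1+3\eta\gamma,
\end{align*}
where the last step is~\eqref{eq:select}. As $\Phi_0=4^J$, we get $e^{\eta|Z_T|}\leq2\cdot4^Je^{3\eta\gamma T}$ at every pixel. Since $\eta T\geq3J/\gamma$, it follows that $|Z_T|/T\leq4\gamma=1/16$, which is~\eqref{eq:fractional}. The output has at most $NT$ rectangles, so its total weight is at most $N$.

\paragraph{Cost.}
By the definition of $\delta_F$,
$$\frac{\mu(F)}{\delta_F}\leq\frac8\gamma\min\{N\mu(F),J^2\}.$$
Summing over the frames, we find that a round involves $O(NJ^2)$ intervals $A_i$ and $B_j$, and at most $\sum_F(\mu(F)/\delta_F)^2=O(NJ^4)$ candidates. This gives $O(DJ^7)$ evaluations in all. The sums of $\mu$ and $\varphi$ are computed by a standard sweep.

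\begin{lemm}\label{sums}
Let $R_1,\ldots,R_M$ be grid rectangles, $b>0$ and $g=\prod_ib^{\one_{R_i}}$. The sums $g(K)$ over $Q$ given grid rectangles can be computed with $O((M+Q)(J+\log(M+Q)))$ operations.
\end{lemm}

\proofstart Sort the bottom and top rows of all the rectangles, and sweep upwards. At row $y$, attach to column $x$ the vector $(u,v)=(g(x,y),\sum_{y'\leq y}g(x,y'))$, starting from $(1,0)$. When some $R_i$ begins or ends, the map $(u,v)\mapsto(b^{\pm1}u,v)$ is applied on an interval of columns. Crossing $k$ rows between two events applies $(u,v)\mapsto(u,v+ku)$ on all columns. Each $g(K)$ is the difference of two sums of $v$ over an interval. We use the binary tree of dyadic intervals, creating nodes when they are first needed. Each node stores the sum of its vectors and a $2\times2$ matrix still to be applied to its children. Applying a linear map on an interval, or summing over an interval, then visits $O(J)$ nodes. $\blacksquare$

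\medskip
Up to constant factors, the functions $e^{\pm\eta Z_{t-1}}$ have the form of Lemma~\ref{sums}, with $M=O(NJ^3)$. As $D\leq4^J$, the logarithms of all our list sizes are $O(J)$. A batch of $O(NJ^2)$ sums of $\mu$ therefore costs $O(NJ^4)$.

Only frames with $\mu(F)\geq\gamma/(8N)$ have candidates. There are $O(NJ^2)$ such frames, and a frame containing one of them is one of them. We list them by successive bisections from the four quadrants, in at most $2J$ batches. All the $A_i$ and $B_j$ are then found by simultaneous binary searches, in $O(J)$ batches. One more batch, of cost $O(NJ^5)$, gives $\varphi$ on all the candidates.

Given a threshold $\theta$, the left-hand side of~\eqref{eq:select} is minimized under the constraint $\varepsilon\leq\theta$ as follows. In each frame, take an admissible candidate with the smallest value of $\varphi$. Among those with negative values, keep the $N$ smallest, or all of them if there are fewer. This costs $O(NJ^4)$. A binary search for $\theta$ among $0$ and the sorted values of $\varepsilon$ yields $\mathcal L_t$ after $O(J)$ such tests. A round thus costs $O(NJ^5)$, and the whole stage $O(DJ^8)$. $\blacksquare$

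\subsection{Proof of Proposition~\ref{rounding}}

\paragraph{Number of cells.}
Consider the quantity
$$\Psi=\sum_{I\in\mathcal I}\left(\kappa(I)-1/16\right)_+,$$
which is initially $0$. Over the whole sweep, Step 1 increases it by at most $2W$. A merge does not increase it. A split of an interval of load $\kappa>1/8$ replaces the term $\kappa-1/16$ by at most $2(\kappa/2-1/16)$, so it decreases $\Psi$ by at least $1/16$. There are thus at most $32W$ splits. We start with one interval and always keep at least one, so there are no more merges than splits. A split creates at most three pairs and a merge at most two. Hence there are at most $1+160W$ blocks.

Let $I_1,\ldots,I_k$ be the consecutive members of $\mathcal I$ that meet the horizontal side of $R_i$, once the top row of $R_i$ has been processed. This side contains $I_j\cup I_{j+1}$ for $2\leq j\leq k-2$. So $R_i$ is close to at most three of the pairs alive at that time, and $w_i$ is added to at most three counters. Each horizontal cut uses a weight greater than $3/16$, so there are at most $16W$ cuts. Altogether, $|\hat m|\leq1+176W$.

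\paragraph{Rows.}
We attach to each $I\in\mathcal I$ a reference row $y_I$. It is $0$ for the initial interval, it is inherited by both parts in a split, and it is the current row for an interval created by a merge. Two properties then hold throughout the sweep.
\begin{enumerate}[$i)$]
\item Either $y_I=0$, or $w[I\times\{y_I\}]\geq1/2$.
\item None of the marks placed inside $I$ after row $y_I$ has been erased.
\end{enumerate}
Let $I$ belong to $\mathcal I$ once row $y$ has been processed, so that $\kappa(I)\leq1/8$, and pick $x\in I$. Consider the rectangles that contain $(x,y)$ but not $I\times\{y\}$. Each of them has placed a mark inside $I$. By $ii)$, those whose bottom row is above $y_I$ weigh at most $1/8$. The others contain $(x,y_I)$ but not $I\times\{y_I\}$. There are none if $y_I=0$, and otherwise they weigh at most $17/16-1/2$, by $i)$ and the upper bound in~\eqref{eq:fractional}. The lower bound in~\eqref{eq:fractional} now gives
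$$w[I\times\{y\}]\geq\frac{15}{16}-\frac18-\frac9{16}=\frac14.$$
Every row of every cell is of this form.

\paragraph{Columns.}
Let $I\times\{u,\ldots,v\}$ be a cell in the block of $(I,I^+)$, and let $x\in I$. The rectangles that contain $(x,u)$ weigh at least $15/16$. Among them, those that are not close to the pair contain $(I\cup I^+)\times\{u\}$ with $I^+\neq\emptyset$. They weigh less than $1/2$, since Step 3 has ended. Those that are close and whose top row is below $v$ have been counted without causing a cut, so they weigh at most $3/16$. All the others contain the column, and thus
$$w[\{x\}\times\{u,\ldots,v\}]\geq\frac{15}{16}-\frac12-\frac3{16}=\frac14.$$

\paragraph{Cost.}
Steps 1 to 3 have no effect on a row where no rectangle begins, and the counters change only where a rectangle ends. After sorting, we visit these rows only. We keep the endpoints of $\mathcal I$ and the marks in binary trees of depth $O(J)$ with partial sums. Locating a point, finding a load or a median, and adding or erasing a mark each cost $O(J)$. The rectangles that meet the current row are kept in a two-level tree indexed by their left and right ends, which is updated, and returns any $w[I\times\{y\}]$, in $O(J^2)$ operations. Finally, the values $w[(I\cup I^+)\times\{y\}]$ are kept in a tree that supports addition over a range and the search for a maximum. A rectangle that begins or ends changes them by a constant over a range of consecutive pairs, and a split or a merge requires at most three of them to be recomputed. Since $W\leq17M/16$, there are $O(M)$ updates in all. $\blacksquare$

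\section{Proofs of Theorem~\ref{main} and its corollaries}\label{sec:proofmain}

We first bound the error on a subordinate partition.

\begin{lemm}\label{error}
Let $m$ be subordinate to $(R_i,w_i)$, and let $\Lambda=1+(\max\{r_1,r_2\}+1)^2$. Then
$$\Er(s,m)\leq\Lambda^2\Big(4\sum_iw_i\Er^q(s,R_i)\Big)^{1/q}\quad\text{if }q<\infty,$$
and $\Er(s,m)\leq\Lambda^2\max_i\Er(s,R_i)$ if $q=\infty$. For $q=2$, we also have $\Er^2(s,m)\leq8\sum_iw_i\Er^2(s,R_i)$.
\end{lemm}

\proofstart Let $K=A\times B\in m$, seen as a subset of $[0,1]^2$. Norms are taken over $K$ unless another domain is indicated. Let $\Pi_l$ be the orthogonal projection on polynomials of degree at most $r_l$, acting on the $l$-th variable. Written in the Legendre basis, its kernel is bounded by $(r_l+1)^2$ divided by the length of the side. So $\Pi_l$ has norm at most $\Lambda-1$ in every $\L_q$.

Let $P_i$ be a best approximation of $s$ on $R_i$. For $q<\infty$, set $\psi=\sum_iw_i|s-P_i|^q\one_{R_i}$. For almost every $y\in B$ and every $R_i\supset A\times\{y\}$,
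\begin{equation}
\|(s-\Pi_1s)(\cdot,y)\|_{\L_q(A)}\leq\Lambda\|(s-P_i)(\cdot,y)\|_{\L_q(A)}.
\label{eq:line}
\end{equation}
These rectangles weigh at least $1/4$. Taking the weighted average of the $q$-th powers and integrating in $y$, we get $\|s-\Pi_1s\|_q^q\leq4\Lambda^q\int_K\psi$. The columns give the same bound for $\Pi_2$. Now $\Pi_1\Pi_2s\in\mathscr P_{\bb r}$ and
\begin{equation}
s-\Pi_1\Pi_2s=(s-\Pi_1s)+\Pi_1(s-\Pi_2s).
\label{eq:tensor}
\end{equation}
Hence $\Er^q(s,K)\leq4\Lambda^{2q}\int_K\psi$, and we sum over $K\in m$. For $q=\infty$, we use~\eqref{eq:line} with one rectangle for each line, and then~\eqref{eq:tensor}. For $q=2$, \eqref{eq:line} holds with $1$ in place of $\Lambda$, the projection $\Pi_1$ has norm $1$, and the two terms in~\eqref{eq:tensor} are orthogonal. $\blacksquare$

\medskip
The next lemma equidistributes the error of the best partition.

\begin{lemm}\label{equi}
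If $q<\infty$, then $\Omega$ has a partition into at most $2D$ grid rectangles $K$ with $\varepsilon^q(K)\leq4E_{D,J}^q(s)/D$.
\end{lemm}

\proofstart Let $m$ attain $E_{D,J}(s)$, and write $e(K)=\Er^q(s,K)$ and $\lambda=4E_{D,J}^q(s)/D$. If $\lambda=0$, then $m$ itself is suitable. Otherwise, cut each $K\in m$ into horizontal slabs, starting from the bottom. Each slab is the tallest possible with $e\leq\lambda$, or a single row if that row already has $e>\lambda$. The union of two consecutive slabs has $e>\lambda$, so by~\eqref{eq:superadd} there are at most $1+2e(K)/\lambda$ slabs. In the same way, each slab $S$ with $e(S)>\lambda$, being a row, can be cut into at most $1+2e(S)/\lambda$ pieces that are single pixels or have $e\leq\lambda$. Using~\eqref{eq:superadd} again, we see that $K$ is cut into at most $1+4e(K)/\lambda$ pieces. These numbers sum to at most $2D$. $\blacksquare$

\paragraph{Proof of Theorem~\ref{main}.}
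Propositions~\ref{fractional} and~\ref{rounding} give the cost, as well as $|\hat m|\leq1+176\cdot8D\leq1409D$. Write $E=E_{D,J}(s)$, and assume first that $q<\infty$. By Lemma~\ref{equi} and Proposition~\ref{fractional}, every $R_i$ that is not a pixel has $\Er^q(s,R_i)\leq4E^q/D$. The $R_i$ equal to a given pixel weigh at most $17/16$, and the sum of $\Er^q$ over all pixels is at most $E^q$ by~\eqref{eq:superadd}. Therefore
$$\sum_iw_i\Er^q(s,R_i)\leq8D\cdot\frac{4E^q}D+\frac{17}{16}E^q\leq34E^q.$$
Lemma~\ref{error} gives $\Er(s,\hat m)\leq136\Lambda^2E$, and $\Er^2(s,\hat m)\leq272E^2\leq17^2E^2$ when $q=2$. If $q=\infty$, Proposition~\ref{fractional} applies to the best partition with $\tau=E$. The error on any pixel is also at most $E$, so Lemma~\ref{error} gives $\Er(s,\hat m)\leq\Lambda^2E$. $\blacksquare$

\paragraph{Proof of Corollary~\ref{nogrid}.}
Let $m$ be a partition into at most $D$ rectangles, which we may take open on the left and at the bottom, and closed on the other two sides. Assign each pixel to the cell that contains its upper right corner. This replaces each $K\in m$ by a grid rectangle $K'$, possibly empty, and the $K'$ partition $\Omega$. If a side of $K$ is shorter than $2^{-J}$, then $K'$ has area at most $2^{-J}$, and we approximate $s$ by $0$ on $K'$. Otherwise, $K'$ lies in the threefold dilate of $K$, and $K'\setminus K$ has area at most $2^{1-J}$. The best approximation $P$ of $s$ on $K$ satisfies $\|P\one_K\|_q\leq2\|s\one_K\|_q$, so $|P|\leq C(\bb r)\|s\|_\infty$ on $K'$ by equivalence of norms on $\mathscr P_{\bb r}$. Using $P$ on $K'$, we obtain
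$$E_{D,J}(s)\leq\Er(s,m)+C(\bb r)(D2^{-J})^{1/q}\|s\|_\infty.$$
It remains to take the infimum over $m$ and to apply Theorem~\ref{main}. $\blacksquare$

\paragraph{Proof of Corollary~\ref{duality}.}
Summing the constraints over the cells of $m$ gives the first inequality. By linear programming duality, $V^\star=\sum_iw_i(\lambda+\Er^q(s,R_i))$ for some fractional partition with $\sum_iw_i\one_{R_i}=1$. Its total weight is at least $1$, so the second inequality follows from Proposition~\ref{rounding} and Lemma~\ref{error}. $\blacksquare$

\section{Proof of Theorem~\ref{dyadic}}\label{sec:proofdyadic}

In this section, all constants may depend on $\bb r$ and $q$. By rescaling, we take $\lambda=1$. We write $e(K)=\Er^q(s,K)$, and the \emph{value} of a partition is the sum of $1+e$ over its cells. For a dyadic rectangle $K$, let $V(K)$ be the least value of a partition of $K$ into dyadic rectangles. Restricting a partition shows that $V(K)$ increases with $K$. A nontrivial partition of $K$ cannot have both a cell of full width and a cell of full height, since they would meet. Hence every partition into dyadic rectangles is obtained by successive bisections.

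\paragraph{A first approximation.}
We run the algorithm of Theorem~\ref{main} for $D=1,2,4,\ldots$, until $\Er^q(s,\hat m)\leq D$ or $D=4^J$. We have $E_{D,J}^q(s)\leq V$ as soon as $D\geq\min\{V,4^J\}$. So we stop with $D=O(V)$ and $\Er^q(s,\hat m)=O(V)$, at a cost $O(VJ^8)$. We refine $\hat m$ into a partition $m_0$ with $O(VJ^2)$ dyadic cells. Let $g$ be a best piecewise polynomial approximation of $s$ on $m_0$, and set $\rho(K)=\|(s-g)\one_K\|_q^q$, so that $\rho(\Omega)=O(V)$.

\paragraph{A simple partition of each dyadic rectangle.}
The partition $m_0$ cuts a dyadic rectangle $K$ into dyadic pieces. We call \emph{inner} those that have neither the width nor the height of $K$, and denote their number by $\nu(K)$. They are cells of $m_0$, so
\begin{equation}
\sum_K\nu(K)\leq J^2|m_0|=O(VJ^4).
\label{eq:nu}
\end{equation}
Either all the other pieces have full width, or they all have full height. We describe the first case, the second being symmetric. Call \emph{strip} a dyadic rectangle in $K$ of full width. The complement of the inner pieces is partitioned by the maximal strips that it contains. If such a strip is not $K$, its parent strip contains an inner piece of smaller height, and the other half of that parent meets this piece. So there are at most $1+J\nu(K)$ maximal strips. We keep the inner pieces, and we partition each maximal strip into strips with the least possible value. Let $U(K)$ be the value of the resulting partition of $K$. We claim that, for some constant $C_0\geq1$,
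\begin{equation}
V(K)\leq U(K)\leq C_0\left(V(K)+\rho(K)\right)+2J\nu(K).
\label{eq:U}
\end{equation}

Only the upper bound needs a proof. The inner pieces contribute at most $\nu(K)+\rho(K)$. Let $m$ attain $V(K)$, and let $t$ be a best approximation of $s$ on $m$. Write $K=A\times B\subset[0,1]^2$, and divide $A$ into $2r_1+1$ equal intervals. In every other one, starting with the first, choose a point $x_i$, $0\leq i\leq r_1$, off the grid lines and such that
\begin{equation}
|A|\int_B|g-t|^q(x_i,y)\,\mathrm dy\leq(2r_1+1)\|(g-t)\one_K\|_q^q,
\label{eq:lines}
\end{equation}
where $|A|$ is the length of $A$. The Lagrange polynomials $L_i$ of these points are bounded on $A$ by a constant. Along each line $x=x_i$, the partition $m$ induces a partition of $B$ into dyadic intervals. Cutting the maximal strips at all the endpoints of these intervals yields at most $(r_1+1)|m|+1+J\nu(K)$ strips. On each of them, the function $P(x,y)=\sum_iL_i(x)t(x_i,y)$ belongs to $\mathscr P_{\bb r}$. Moreover, $g(\cdot,y)$ is a polynomial of degree at most $r_1$ on $A$, so
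$$(g-P)(x,y)=\sum_iL_i(x)(g-t)(x_i,y).$$
By~\eqref{eq:lines} and the triangle inequality, the sum of $e$ over these strips is $O(V(K)+\rho(K))$. This proves~\eqref{eq:U}.

\paragraph{The algorithm.}
We say that $K$ is \emph{light} if $U(K)\leq4J\nu(K)$, and \emph{heavy} otherwise. By~\eqref{eq:U}, a heavy rectangle satisfies $U(K)\leq2C_0(V(K)+\rho(K))$. We visit $\Omega$, and then, recursively and once each, the halves in both directions of every visited light rectangle. For a heavy rectangle, set $\widehat V(K)=U(K)$. For a light one, let $\widehat V(K)$ be the minimum of $1+e(K)$ and of $\widehat V(K')+\widehat V(K'')$ over its bisections $K=K'\cup K''$. This defines a partition of value $\widehat V(\Omega)$.

Let us follow the bisections that lead to an optimal partition, stopping at its cells and at the heavy rectangles. We obtain a partition of $\Omega$ whose members satisfy $\sum_KV(K)=V$ and $\widehat V(K)\leq2C_0(V(K)+\rho(K))$. Therefore
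$$\widehat V(\Omega)\leq2C_0(V+\rho(\Omega))=O(V).$$

\paragraph{Cost.}
By~\eqref{eq:nu}, the lists of inner pieces of all the rectangles that have some can be prepared with $O(VJ^5)$ operations. If $\nu(K)>0$, the first of the two symmetric cases holds exactly when the inner pieces form a union of rows of $K$. If $\nu(K)=0$, it suffices to inspect the piece at a corner. The maximal strips are thus found with $O(J^3+J^2\nu(K))$ operations.

To partition a maximal strip optimally, we need only bisect the strips with $e>1$, since a bisection costs at least $2$. Such a strip either strictly contains a cell of the optimal partition, or lies within one. By~\eqref{eq:superadd}, applied at each level, there are at most $(J+1)U(K)$ of them in $K$. So $U(K)$ is computed at a further cost $O(JU(K))$.

A light rectangle has $\nu(K)\geq1$, so $O(VJ^4)$ rectangles are visited. If $K'$ is a half of a light rectangle $K$, then $V(K')\leq U(K)\leq4J\nu(K)$ and $\nu(K')\leq\nu(K)$. Hence~\eqref{eq:U} gives $U(K')=O(J\nu(K)+\rho(K))$. It also gives $U(\Omega)=O(VJ^3)$. From~\eqref{eq:nu} and $\sum_K\rho(K)=(J+1)^2\rho(\Omega)$, we conclude that all the visits together cost $O(VJ^7)$. $\blacksquare$

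\end{document}
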